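\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newcommand\M{\mathcal M}
\newcommand\C{\mathcal C}
\newcommand\eps{\varepsilon}
\newcommand\one{\mathbf 1}

\begin{document}
\title[Stable Determination of Stationary Distributions]{Stable Determination of Stationary Distributions of Unichain Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a unichain MDP with $N$ states, $n$ of which offer two actions, the stationary distributions of $n+1$ suitable policies determine those of all $2^n$ policies. This fails under arbitrarily small errors in the data. We show that every unichain MDP has a set of at most $(N+n)(n+1)$ policies whose stationary distributions, known up to a relative error $\eps\le 1/\mathrm{poly}(n)$, determine those of all policies up to a relative error $\mathrm{poly}(n)\,\eps$. No mixing time, minimal probability or other condition number enters. The number of policies is asymptotically optimal, and for constant or additive errors exponentially many are needed. We also give a polynomial-time algorithm that learns the stationary distributions of all policies of an unknown MDP from adversarially perturbed evaluations. All results hold for any number of actions.
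\end{abstract}
\maketitle

\section{Introduction}

\begin{definition}
A \emph{Markov decision process} (MDP) $\M$ is given by a set $S$ of $N$ states, finite nonempty action sets $A(s)$, and transition probabilities $p_a(s,t)$ for $s,t\in S$ and $a\in A(s)$. A \emph{policy} $\sigma$ selects one action in each state. A \emph{randomized policy} $\pi$ selects a distribution $\pi(\cdot|s)$ on each $A(s)$. Its transition matrix is $P_\pi$. Following \cite{Or06}, we call $\M$ \emph{unichain} if $P_\sigma$ is irreducible for all policies $\sigma$.
\end{definition}

Let $K$ be the set of states with more than one action, and put
\[ k:=|K|,\qquad n:=\sum_{s\in S}\big(|A(s)|-1\big). \]
For two actions we have $n=k$. We assume $k\ge2$, as otherwise there are only $n+1$ policies. In a unichain MDP each randomized policy $\pi$ has a unique, positive stationary distribution $\mu_\pi$. Throughout, $\M'$ is a second unichain MDP with the same states and actions, and its quantities carry a prime.

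Let $\tau_\pi(t)$ be the determinant of $I-P_\pi$ with row and column $t$ deleted. By the Markov chain tree theorem (cf.\ \cite[Ch.~6]{FW}), $\tau_\pi$ is a positive multiple of $\mu_\pi$, and $\tau_\pi(t)$ is the sum, over the spanning trees directed towards $t$, of the product of the transition probabilities along the edges.

\begin{definition}
For positive vectors $\mu,\nu$ let
\[ \rho(\mu,\nu):=\max_s\log\frac{\nu(s)}{\mu(s)}-\min_s\log\frac{\nu(s)}{\mu(s)} . \]
A set $\Pi$ of policies is an \emph{$(\eps,\Lambda)$-test set} for $\M$ if every $\M'$ with $\rho(\mu_\sigma,\mu'_\sigma)\le\eps$ for all $\sigma\in\Pi$ satisfies $\rho(\mu_\pi,\mu'_\pi)\le\Lambda$ for all randomized policies $\pi$.
\end{definition}

The distance $\rho$ is Hilbert's projective metric. For probability vectors it lies between $\max_s|\log(\nu(s)/\mu(s))|$ and twice this number, so it measures relative error. In particular, if $\rho(\mu_\pi,\mu'_\pi)\le\Lambda$, then the average of any nonnegative reward or cost under $\pi$ is the same in $\M$ and $\M'$ up to a factor $e^{\Lambda}$.

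Ortner \cite{Or06,Or07} showed, for two actions, that the stationary distributions of $n+1$ policies give all others by an explicit formula.\footnote{The policies have to be chosen suitably, e.g.\ one policy and its $n$ neighbours. Being distinct is not enough. In the MDPs of Example~\ref{exa}, the policies $0000$, $1000$, $0100$, $1100$, $0011$ reveal only the sum $w_1(3,1)+w_1(4,1)$ and hence do not determine $0010$.} In our terms, there are $(0,0)$-test sets of size $n+1$. Identities of the same kind are now studied in statistical physics under the name of mutual linearity \cite{HDLP,DHLP,BS}. Kiefer and Tang \cite{KT} use bases of polynomial size to decide exact equivalence of labelled MDPs under all memoryless strategies. These results concern exact data. Measured or simulated stationary distributions are never exact, and Ortner's formula can magnify their errors without bound.

Entrywise perturbation bounds for Markov chains \cite{OC,SV,TVW} do not repair this, because they require the transition probabilities to be close. Stationary distributions do not determine the transition probabilities, so $\M$ and $\M'$ may have quite different transition graphs and time scales even if $\mu_\pi=\mu'_\pi$ for all $\pi$.

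We prove that a stable version nevertheless holds for every unichain MDP, and that it takes about $nN$ policies instead of $n+1$ (Theorems \ref{thm:main} and \ref{thm:lower}). Theorem \ref{thm:learn} is the corresponding learning result. We know of no earlier polynomial bound of this kind that is free of condition numbers. The proof uses the independence of $\tau_\sigma(t)$ from the action in $t$, the barycentric spanners of Awerbuch and Kleinberg \cite{AK}, and the minimum cut hierarchy of Gomory and Hu \cite{GH}. The latter plays a role similar to the hierarchy of cycles of Freidlin and Wentzell \cite{FW}.

\section{Main Theorem and Proof}

Put $\eps_0:=1/(32(n+1)k^3)$.

\begin{theorem}\label{thm:main}
Every unichain MDP $\M$ has a set $\Pi$ of at most $(N+k)(n+1)$ policies with the following property. If $0\le\eps\le\eps_0$ and $\rho(\mu_\sigma,\mu'_\sigma)\le\eps$ for all $\sigma\in\Pi$, then
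\[ \rho(\mu_\pi,\mu'_\pi)\le 34\,(n+1)\,k^4\,\eps\qquad\text{for all randomized policies }\pi. \]
If $\M$ has rational transition probabilities, $\Pi$ can be computed in polynomial time.
\end{theorem}

The following example shows what goes wrong with the exact formula, and why $\Pi$ has to depend on $\M$.

\begin{exa}\label{exa}
Take states $o,s_1,\dots,s_k,t_1,\dots,t_r$. From $o$ the process moves to a uniformly chosen $s_i$. Action $a$ in $s_i$ leads to $t_j$ with probability $w_j(i,a)>0$, and to $o$ with the remaining probability. From each $t_j$ it returns to $o$. We write policies as words $\sigma_1\dots\sigma_k$. Then
\begin{equation}\label{eq:hub}
 \frac{\mu_\sigma(s_i)}{\mu_\sigma(o)}=\frac1k,\qquad
 \frac{\mu_\sigma(t_j)}{\mu_\sigma(o)}=\frac{z_j(\sigma)}k,\qquad
 z_j(\sigma):=\sum_{i=1}^k w_j(i,\sigma_i).
\end{equation}
Let $r=1$, fix a policy $c$, and let $w_1(i,a)$ be $\delta^2$ for $a=c_i$ and $\delta$ otherwise. For two actions and $c=11\dots1$, the exact relation with $00\dots0$ and its neighbours reads
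\[ z_1(c)=z_1(10\dots0)+\dots+z_1(0\dots01)-(k-1)\,z_1(00\dots0). \]
The terms on the right have order $\delta$, while the result is $k\delta^2$.

No other formula does better. Obtain $\M'$ by replacing $\delta^2$ with $H\delta^2$, where $H>1$. Then $\rho(\mu_\sigma,\mu'_\sigma)\le kH\delta$ for all $\sigma\neq c$, but $\rho(\mu_c,\mu'_c)=\log H$. Given $\eps,\Lambda>0$, take $H>e^\Lambda$ and $\delta$ small. Then every $(\eps,\Lambda)$-test set contains $c$. As $c$ was arbitrary, the only set that works for all MDPs is the set of all policies.
\end{exa}

In this example it is enough to control the balance of each single state. In general it is not, since the mass of a cluster of states may be governed by very small flows across its boundary, and the clusters change with the policy. We will see that the clusters of one arbitrary reference policy suffice, provided that each is tested only on the policies that agree with the reference policy inside it. This gives the following finer statement for MDPs with a choice in every state.

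\begin{theorem}\label{thm:tree}
Let $\M$ be unichain with $S=K$. There is a set $\Pi_0$ of at most $1+(2k-2)(n+1)$ policies with the following property. If $0\le\eps\le\eps_0$ and $\rho(\mu_\sigma,\mu'_\sigma)\le\eps$ for all $\sigma\in\Pi_0$, then the numbers
\[ \log\big(\tau'_\pi(t)/\tau_\pi(t)\big),\qquad t\in S,\quad \pi\text{ a randomized policy}, \]
all lie in one interval of length $\eps+32(n+1)k^4\eps$. For rational data, $\Pi_0$ can be computed in polynomial time.
\end{theorem}

Both theorems rest on two lemmas. The first shows that $n+1$ policies suffice to carry one balance equation over from $\M$ to $\M'$. Write $x_\pi(s,a):=\mu_\pi(s)\pi(a|s)$. A linear form in the variables $x(s,a)$ is called \emph{nonnegative} if its coefficients are.

\begin{lemma}\label{lem:span}
Let $\M$ be unichain, with any $k\ge0$, and let $\varphi,\psi$ be nonnegative linear forms with $\varphi(x_\sigma)=\psi(x_\sigma)>0$ for all policies $\sigma$. There is a set $\Sigma$ of $n+1$ policies such that, if $\rho(\mu_\sigma,\mu'_\sigma)\le\eps\le\frac1{10(n+1)}$ for all $\sigma\in\Sigma$, then
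\[ |\psi(x'_\pi)-\varphi(x'_\pi)|\le4(n+1)\,\eps\,\varphi(x'_\pi)\quad\text{for all randomized policies }\pi. \]
For rational data, $\Sigma$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $L$ be the space of solutions of
\[ \sum_a x(t,a)=\sum_{s,a}x(s,a)\,p_a(s,t)\qquad(t\in S). \]
These equations sum to zero, and they have rank $N-1$ already on the variables of one policy. There are $N+n$ variables, so $d:=\dim L=n+1$. Likewise $\dim L'=d$.

A nonzero $x\ge0$ in $L$ is a multiple of some $x_\pi$ and thus has a positive entry in every state. An extreme ray of the cone $\{x\in L:x\ge0\}$ has at most $N$ positive entries. Hence this cone is generated by the vectors $y_\sigma:=x_\sigma/\varphi(x_\sigma)$. They span $L$, as the cone contains a strictly positive vector.

Choose policies $\sigma_1,\dots,\sigma_d$ such that the $y_i:=y_{\sigma_i}$ form a basis of $L$ in which all coordinates of all $y_\sigma$ have modulus at most $2$. By Cramer's rule a basis of maximal determinant will do. The algorithm of \cite{AK} finds a basis with this property by $O(d^2\log d)$ linear optimizations over the $y_\sigma$. These are linear programs over the polytope $\{x\in L:x\ge0,\ \varphi(x)=1\}$. Let $\Sigma:=\{\sigma_1,\dots,\sigma_d\}$. Taking nonnegative combinations of the $y_\sigma$, we get
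\begin{equation}\label{eq:coord}
 z=\sum_i b_iy_i\ge0\quad\Longrightarrow\quad\max_i|b_i|\le2\varphi(z).
\end{equation}

Put $y'_i:=x'_{\sigma_i}/\varphi(x'_{\sigma_i})$ and $\theta:=e^\eps-1\le1.06\,\eps$. The vectors $y_i$ and $y'_i$ have the same support, and $\varphi(y_i)=\varphi(y'_i)=1$. So the smallest quotient of their entries is at most $1$ and the largest is at least $1$. This gives $|y'_i-y_i|\le\theta y_i$ entrywise.

Now suppose that $x'=\sum_ic_iy'_i\ge0$, and let $\gamma:=\max_i|c_i|$. Then
\[ z:=\sum_i(c_i+\theta\gamma)\,y_i\ \ge\ x'\ \ge\ 0,\qquad\varphi(z)=\varphi(x')+d\theta\gamma . \]
By \eqref{eq:coord}, $(1-\theta)\gamma\le2\varphi(x')+2d\theta\gamma$. Since $(2d+1)\theta\le1/3$, it follows that
\[ \gamma\le3\varphi(x'). \]
The case $x'=0$ shows that the $y'_i$ are independent. They are therefore a basis of $L'$, and the bound applies to each $x'=x'_\pi$. Finally, $\psi(y_i)=1$ implies $|\psi(y'_i)-1|\le\theta$, so that
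\[ |\psi(x')-\varphi(x')|=\Big|\sum_ic_i\big(\psi(y'_i)-1\big)\Big|\le3d\theta\,\varphi(x')\le4d\eps\,\varphi(x').\qedhere \]
\end{proof}

The second lemma concerns a single irreducible matrix $P$ on a set $K$ of $k\ge2$ states. For $W\subsetneq K$ let $G_W(v,t)$ be the expected number of visits to $t$, starting in $v$ and counting time $0$, before the chain is outside $W$ for the first time. Thus $G_W=(I-P|_{W\times W})^{-1}$ on $W\times W$, and $G_W=0$ elsewhere. The flow of a vector $\xi$ out of a set $C$ is
\[ F_C(\xi):=\sum_{u\in C,\ z\notin C}\xi(u)P(u,z). \]

\begin{lemma}\label{lem:cuts}
There is a family $\C$ of at most $2k-2$ nonempty proper subsets of $K$ with the following property. For each $W\subsetneq K$ and $t\in W$ there are numbers $\alpha_C\ge0$, indexed by the $C\in\C$ with $C\subseteq W$, such that
\begin{align}
 G_W(\cdot,t)&=\sum_C\alpha_C\one_C,\label{eq:layer}\\
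 \sum_C\alpha_C\,F_C\big(G_W(v,\cdot)\big)&\le2k^3\,G_W(v,t)\qquad\text{for all }v\in W.\label{eq:cost}
\end{align}
For rational $P$, the family can be computed in polynomial time.
\end{lemma}

\begin{proof}
\emph{The family.} Let $\mu$ be the stationary distribution and $F(U):=F_U(\mu)$. By stationarity $F(U)=F(K\setminus U)$. For $u\ne v$ let
\[ \lambda(u,v):=\min\{F(U):u\in U,\ v\notin U\}>0. \]
This function is symmetric, and $\lambda(u,w)\ge\min\{\lambda(u,v),\lambda(v,w)\}$ for distinct $u,v,w$. So for each $\theta\ge0$, ``$u=v$ or $\lambda(u,v)>\theta$'' is an equivalence relation. The classes of all these relations include $K$ and the singletons, and any two of them are nested or disjoint. Hence there are at most $2k-1$ classes. Let $\C$ consist of those different from $K$. It is obtained from $O(k^2)$ minimum cuts. For $C\in\C$ let $C^+$ be the smallest class that strictly contains $C$.

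\emph{Counting exits.} Call a transition from $C$ to its complement an \emph{exit}. We claim that for $v\in C$ and $w\in C^+\setminus C$, the chain started in $v$ satisfies
\begin{equation}\label{eq:exits}
 \mathbb E_v[\text{number of exits from $C$ until $w$ is reached}]\le(k-1)^2 .
\end{equation}
Let $\theta$ be the minimum of $\lambda$ over the pairs in $C^+$. At level $\theta$ the set $C^+$ splits into several classes, and by the minimality of $C^+$ one of them is $C$. For each $z\notin C$ there is thus a set $U$ with $v\in U$, $z\notin U$ and $F(U)\le\theta$. It contains $C$, since otherwise it would separate two states of $C$. So the stationary flow from $C$ to $z$ is at most $\theta$, and
\[ F(C)\le(k-1)\theta . \]

Let $f(u)$ be the probability of reaching $v$ before $w$ from $u$. Let $q$ be $\mu(v)$ times the probability that an excursion from $v$ visits $w$. We have $f(v)=1$, $f(w)=0$ and $f=Pf$ elsewhere, so stationarity gives
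\[ q=\sum_u\mu(u)f(u)\big(f(u)-Pf(u)\big)=\frac12\sum_{u,z}\mu(u)P(u,z)\big(f(u)-f(z)\big)^2 . \]
Order the states by decreasing $f$, with $v$ first and $w$ last. Let $U_i$ consist of the first $i$ states, and let $\delta_i$ be the drop of $f$ from the $i$th state to the next. Then $(f(u)-f(z))^2$ is at least the sum of $\delta_i^2$ over those $i$ for which $U_i$ separates $u$ and $z$. As $\sum_i\delta_i=1$ and $F(U_i)\ge\lambda(v,w)\ge\theta$,
\[ q\ge\sum_{i=1}^{k-1}\delta_i^2F(U_i)\ge\frac\theta{k-1}. \]
An excursion from $v$ contains $F(C)/\mu(v)$ exits on average. The mean number of excursions up to and including the first one that visits $w$ is $\mu(v)/q$. By Wald's identity the left side of \eqref{eq:exits} is at most $F(C)/q\le(k-1)^2$.

\emph{The coefficients.} Put $h:=G_W(\cdot,t)$ and
\[ \alpha_C:=\min_Ch-\min_{C^+}h\ge0 . \]
As $h$ vanishes outside $W$, we have $\alpha_C=0$ unless $C\subseteq W$, and $\min_Kh=0$. The sum of $\alpha_C$ over all $C\ni u$ therefore telescopes to $h(u)$. This is \eqref{eq:layer}.

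Fix $C$ with $\alpha_C>0$, so that $h>0$ on $C$. The function $g(u):=F_C(G_W(u,\cdot))$ is the expected number of exits from $C$ until the chain, started in $u$, has left $W$. Let $R:=\max_Cg/h$ be attained in $v\in C$. Let $Y$ be the first state of the chain in $C\cup(K\setminus W)$. No exit occurs before $Y$ is reached, so the strong Markov property gives
\[ g(u)=\mathbb E_u\,g(Y)\le R\,\mathbb E_u\,h(Y)\le R\,h(u)\qquad\text{for all }u\in K. \]
Let $w$ minimize $h$ on $C^+$. Then $w\notin C$, because $\alpha_C>0$. Counting separately the exits before and after $w$ is reached, we obtain from \eqref{eq:exits}
\[ R\,h(v)=g(v)\le(k-1)^2+g(w)\le(k-1)^2+R\,h(w). \]
Since $h(v)-h(w)\ge\alpha_C$, this yields $R\alpha_C\le(k-1)^2$. Hence $\alpha_Cg\le(k-1)^2h$ everywhere. Summing over $C$ proves \eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tree}]
Fix any policy $\sigma_0$. Let $\C$, $F_C$ and $G_W$ refer to $P:=P_{\sigma_0}$. For $C\in\C$ consider the MDP in which the states of $C$ keep only the action of $\sigma_0$. Apply Lemma \ref{lem:span} to it, with the outflow and the inflow
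\[ \varphi(x):=\sum_{u\in C,\,z\notin C}\sum_ax(u,a)p_a(u,z),\qquad
   \psi(x):=\sum_{u\notin C,\,z\in C}\sum_ax(u,a)p_a(u,z). \]
Call the resulting set $\Sigma_C$, and let $\Pi_0:=\{\sigma_0\}\cup\bigcup_C\Sigma_C$.

Assume that $\M'$ satisfies the hypothesis, and put $\eta:=4(n+1)\eps$. Viewing $\tau'_\sigma$ as a row vector, we get from Lemma \ref{lem:span}
\begin{equation}\label{eq:bal}
 \big|\tau'_\sigma(I-P_\sigma)\one_C\big|\le\eta\,F_C(\tau'_\sigma)
 \qquad\text{if $C\in\C$ and $\sigma=\sigma_0$ on $C$}.
\end{equation}
Note that \eqref{eq:bal} combines the vector $\tau'_\sigma$ of $\M'$ with the transition probabilities of $\M$.

Put $\zeta:=2k^3\eta\le1/4$ and $\ell_\sigma(t):=\log(\tau'_\sigma(t)/\tau_\sigma(t))$. As $\sigma_0\in\Pi_0$, all values of $\ell_{\sigma_0}$ lie in some interval $[\beta,\beta+\eps]$. We show by induction on $j$ that if $\sigma$ differs from $\sigma_0$ in $j$ states, then all values of $\ell_\sigma$ lie in
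\[ J_j:=[\beta-2j\zeta,\ \beta+\eps+2j\zeta]. \]

Let $j\ge1$ and $W:=\{s:\sigma(s)=\sigma_0(s)\}\subsetneq K$. Consider first a state $u\notin W$. Neither $\tau_\sigma(u)$ nor $\tau'_\sigma(u)$ depends on the action in $u$, because row $u$ is deleted in their definition. We may thus replace this action by $\sigma_0(u)$, and the induction hypothesis gives $\ell_\sigma(u)\in J_{j-1}$.

Next let $t\in W$ and $h:=G_W(\cdot,t)$. The rows of $P_\sigma$ and $P$ coincide on $W$. So $(I-P_\sigma)h$ equals $\one_{\{t\}}$ on $W$ and $-P_\sigma h$ outside $W$. For every row vector $y$ we therefore have
\begin{equation}\label{eq:green}
 y(I-P_\sigma)h=y(t)-\sum_{u\notin W}\sum_{v\in W}y(u)P_\sigma(u,v)G_W(v,t).
\end{equation}
Define
\[ b(v):=\sum_{u\notin W}\tau'_\sigma(u)P_\sigma(u,v),\qquad\xi(t):=\sum_{v\in W}b(v)G_W(v,t). \]
For $y=\tau_\sigma$ the left side of \eqref{eq:green} vanishes. Hence $\tau_\sigma(t)$ is a nonnegative combination of the $\tau_\sigma(u)$, $u\notin W$, and $\xi(t)$ is the same combination of the $\tau'_\sigma(u)$. It follows that $\xi(t)>0$ and
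\begin{equation}\label{eq:xi}
 \log\big(\xi(t)/\tau_\sigma(t)\big)\in J_{j-1}.
\end{equation}

It remains to compare $\xi$ with $\tau'_\sigma$. Let $R:=\max_W\tau'_\sigma/\xi$. We use \eqref{eq:green} with $y=\tau'_\sigma$, and then \eqref{eq:layer}, \eqref{eq:bal} and \eqref{eq:cost}. All sets $C$ that occur lie in $W$, so \eqref{eq:bal} applies, and
\begin{align*}
 |\tau'_\sigma(t)-\xi(t)|
 &=\Big|\sum_C\alpha_C\,\tau'_\sigma(I-P_\sigma)\one_C\Big|
  \le\eta\sum_C\alpha_CF_C(\tau'_\sigma)
  \le\eta R\sum_C\alpha_CF_C(\xi)\\
 &=\eta R\sum_{v\in W}b(v)\sum_C\alpha_CF_C\big(G_W(v,\cdot)\big)
  \le\zeta R\,\xi(t).
\end{align*}
This holds for all $t\in W$. At a state where $R$ is attained it gives $R\le1+\zeta R$, so $R\le4/3$. Thus $|\tau'_\sigma(t)/\xi(t)-1|\le4\zeta/3\le1/3$ on $W$, and hence $|\log(\tau'_\sigma(t)/\xi(t))|\le2\zeta$. Together with \eqref{eq:xi} this completes the induction.

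Finally, determinants are linear in each row, so for a randomized policy
\[ \tau_\pi(t)=\sum_\sigma\Big(\prod_s\pi(\sigma(s)|s)\Big)\tau_\sigma(t), \]
and likewise in $\M'$. Hence $\log(\tau'_\pi(t)/\tau_\pi(t))$ lies in $J_k$ as well. The length of $J_k$ is $\eps+4k\zeta=\eps+32(n+1)k^4\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
There is no choice outside $K$. So observing $\M$ only at its visits to $K$ defines a unichain MDP on $K$ with the same policies. Its stationary distributions are the normalized restrictions of the $\mu_\pi$, and its transition probabilities are found by solving a linear system. The same applies to $\M'$. Let $\Pi_0$ be the set that Theorem \ref{thm:tree} provides for the MDP on $K$.

For $t\notin K$, $s\in K$ and $a\in A(s)$, let $m_t(s,a)$ be the expected number of visits to $t$ in $\M$ after playing $a$ in $s$ and before the next visit to $K$. The forms
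\[ \varphi_t(x):=\sum_ax(t,a),\qquad\psi_t(x):=\sum_{s\in K}\sum_ax(s,a)\,m_t(s,a) \]
both take the value $\mu_\pi(t)$ at $x_\pi$. Let $\Sigma_t$ be the corresponding set from Lemma \ref{lem:span}. Then $\Pi:=\Pi_0\cup\bigcup_{t\notin K}\Sigma_t$ has at most $1+(N+k-2)(n+1)$ elements and can be computed in polynomial time.

Let $\M'$ satisfy the hypothesis, and fix $\pi$. Restriction does not increase $\rho$. So by Theorem \ref{thm:tree} the numbers $\log(\mu'_\pi(s)/\mu_\pi(s))$, $s\in K$, lie in an interval $J$ of length $\eps+32(n+1)k^4\eps$. For $t\notin K$, the quotient $\psi_t(x'_\pi)/\mu_\pi(t)$ is a weighted mean of the $\mu'_\pi(s)/\mu_\pi(s)$, $s\in K$, so its logarithm lies in $J$. By Lemma \ref{lem:span}, $|\psi_t(x'_\pi)/\mu'_\pi(t)-1|\le\eta=4(n+1)\eps\le1/2$. Hence $\log(\mu'_\pi(t)/\mu_\pi(t))$ is within $2\eta$ of $J$. Altogether,
\[ \rho(\mu_\pi,\mu'_\pi)\le\eps+32(n+1)k^4\eps+16(n+1)\eps\le34(n+1)k^4\eps.\qedhere \]
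\end{proof}

\begin{remark}
Suppose that an MDP is only \emph{communicating}, i.e.\ the uniformly randomizing policy has an irreducible matrix. Replace each action by the mixture that plays a uniformly chosen action with probability $\kappa>0$ and the given action otherwise. The result is unichain. So Theorem \ref{thm:main} covers all policies that explore at rate at least $\kappa$, with test policies of the same kind, and its bounds do not depend on $\kappa$. Normalized discounted occupancy measures are the stationary distributions of an MDP with restarts. They are covered in the same way if all states are reachable from the initial distribution, with bounds independent of the discount factor.
\end{remark}

\section{Lower Bounds}

We now show that neither the number of policies nor the kind of precision in Theorem \ref{thm:main} can be substantially relaxed.

\begin{theorem}\label{thm:lower}
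Let each of the $k$ states in $K$ have $A\ge2$ actions, so that $n=k(A-1)$. Let $0<\eps<1/2$ and $\Lambda>0$.
\begin{enumerate}
\renewcommand{\theenumi}{\roman{enumi}}
\item If $N\ge k+2$ and $l:=\lceil\log_AN\rceil\le k$, there is a unichain MDP with $N$ states for which every $(\eps,\Lambda)$-test set has at least $(N-k-1)(A-1)(k-l)$ elements.
\item There is a unichain MDP with $k+2$ states for which every $(\eps,\Lambda)$-test set has at least $\frac12\exp(\eps^2k/8)$ elements.
\item There is a unichain MDP $\M$ with $k+2$ states such that for each policy $c$ some $\M'$ has the following property. The total variation distance of $\mu_\sigma$ and $\mu'_\sigma$ is at most $\eps$ for all policies $\sigma\ne c$, and at least $1-\eps$ for $\sigma=c$.
\end{enumerate}
\end{theorem}

By (i), the bound $(N+k)(n+1)$ is optimal up to a constant factor whenever $2k+2\le N\le A^{\lfloor k/2\rfloor}$. If $k\to\infty$, $k=o(N)$ and $\log N=o(k)$, then upper and lower bound are both $(1+o(1))\,nN$. This holds however small $\eps>0$ and however large $\Lambda$ is. By (ii), test sets of polynomial size require polynomially small $\eps$. By (iii), with additive errors not a single policy can be omitted.

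\begin{proof}
For (i) and (ii) we use the MDPs of Example \ref{exa}. If two of them differ only in $w_j$, then $\rho(\mu_\sigma,\mu'_\sigma)=|\log(z'_j(\sigma)/z_j(\sigma))|$ by \eqref{eq:hub}.

(i) Let $r:=N-k-1$, $H:=2ke^\Lambda$ and $\delta:=\eps/(rH)$. Choose policies $c^1,\dots,c^r$ whose prefixes of length $l$ are distinct. Put $w_j(i,a):=\delta^i$ for $a\ne c^j_i$, and $w_j(i,c^j_i):=\delta^{k+1}$. For $i>l$ and $a\ne c_i^j$, let $Z(j,i,a)$ be the set of policies that agree with $c^j$ before position $i$ and play $a$ at position $i$. These are $r(k-l)(A-1)$ pairwise disjoint nonempty sets. We show that a test set meets each of them.

Obtain $\M'$ by multiplying $w_j(i,a)$ by $H$. If $\sigma\in Z(j,i,a)$, then $z_j(\sigma)\le k\delta^i$ and $z'_j(\sigma)\ge H\delta^i$, so $\rho(\mu_\sigma,\mu'_\sigma)>\Lambda$. Now let $\sigma\notin Z(j,i,a)$. If $\sigma_i\ne a$, nothing changes. Otherwise $\sigma$ deviates from $c^j$ before position $i$. Then $z_j(\sigma)\ge\delta^{i-1}$, and $\rho(\mu_\sigma,\mu'_\sigma)\le H\delta\le\eps$.

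(ii) Let $r=1$ and $w_1\equiv1/2$, so that $z_1\equiv k/2$. Fix $\delta<e^{-\Lambda}/2$. Independently for each $i$, toss a fair coin. According to its outcome, let $w'_1(i,\cdot)$ be $\delta$ on the first action and $1-\delta$ on the others, or the other way round. There is always a policy with $z'_1=k\delta$, and for this policy $\rho>\Lambda$.

For a fixed $\sigma$, on the other hand, $z'_1(\sigma)$ is a sum of $k$ independent variables in $[0,1]$ with mean $1/2$. By Hoeffding's inequality, $|z'_1(\sigma)-k/2|\le\eps k/4$ except with probability $2\exp(-\eps^2k/8)$, and this bound implies $\rho(\mu_\sigma,\mu'_\sigma)\le\eps$. For fewer than $\frac12\exp(\eps^2k/8)$ policies, some outcome of the coins achieves this for all of them at once.

(iii) Take states $o,s_1,\dots,s_k$ and $t=s_{k+1}$. From $o$ the process moves to $s_1$ with probability $\delta$, moves to each of $s_2,\dots,s_{k+1}$ with probability $\delta^3$, and stays otherwise. From $t$ it moves to $o$ with probability $\delta^2$ and stays otherwise. In $\M$ all actions in $s_1,\dots,s_k$ lead to $o$. In $\M'$ the action $c_i$ leads from $s_i$ to $s_{i+1}$ instead.

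In all cases the stationary probability of each of $s_1,\dots,s_k$ is at most $\delta+k\delta^3$ times that of $o$. In $\M$, and in $\M'$ under any $\sigma\neq c$, an excursion from $o$ reaches $t$ with probability at most $k\delta^3$. The stationary probability of $t$ is then at most $k\delta$ times that of $o$. But $\mu'_c(t)\ge\mu'_c(o)/\delta$. As $\delta\to0$, the distribution $\mu'_c$ concentrates on $t$ and all the others concentrate on $o$.
\end{proof}

\section{Learning an Unknown MDP}

The set $\Pi$ of Theorem \ref{thm:main} depends on $\M$, and Example \ref{exa} shows that this cannot be avoided. When $\M$ is unknown, the policies can instead be chosen adaptively. An \emph{$\eps$-oracle} answers a policy $\sigma$ with a positive rational vector $\nu_\sigma$ such that $\rho(\nu_\sigma,\mu_\sigma)\le\eps$. The errors may be adversarial, and no transition is ever observed.

\begin{theorem}\label{thm:learn}
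Let $\M$ be an unknown unichain MDP with known states and actions, all of whose nonzero transition probabilities are at least a known rational $p\in(0,1]$. Let $0<\eps\le\eps_0/(3N)$ be rational. There is a deterministic algorithm that uses an $\eps$-oracle and outputs a unichain MDP $\widehat\M$ with
\[ \rho(\widehat\mu_\pi,\mu_\pi)\le\Lambda:=102\,N(n+1)k^4\eps\qquad\text{for all randomized policies }\pi. \]
Its running time is polynomial in $N$, $n$ and the bit lengths of $p$, $\eps$ and the oracle's answers.
\end{theorem}

Consequently, for every nonnegative reward or cost function, an optimal policy of $\widehat\M$ is optimal in $\M$ up to a factor $e^{2\Lambda}$. This includes minimizing the frequency of an exponentially rare event. The oracle needs to supply only $O(\log((N+n)/\Lambda))$ significant digits of each probability.

\begin{proof}
Let $m:=(N+n)(N-1)$. A vector $q=(q_a(s,t))_{t\ne s}\in(0,2]^m$ defines a unichain MDP $\M^q$ that moves from $s$ to $t\ne s$ with probability $q_a(s,t)/(2N)$ and stays in $s$ otherwise. Put $\delta:=\eps\,(p/2N)^N$ and
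\[ B:=\{q:\ p_a(s,t)+\delta\le q_a(s,t)\le p_a(s,t)+2\delta\ \text{ for all }s,\,a,\ t\ne s\}. \]
Each $\tau_\sigma(t)$ is at least $p^N$ and is a sum of $N^{N-2}$ products of $N-1$ transition probabilities. Replacing these by the entries of some $q\in B$ increases the sum by at most $(2N)^N\delta=\eps p^N$. The common factor $1/(2N)$ does not affect stationary distributions. Hence
\begin{equation}\label{eq:box}
 \rho(\mu^q_\sigma,\mu_\sigma)\le\eps\qquad\text{for all $q\in B$ and all $\sigma$.}
\end{equation}

We use the ellipsoid method \cite[Ch.~3]{GLS} in the following form. Suppose that a procedure, given a rational point, either stops or returns a halfspace that contains a fixed cube $B\subseteq[0,2]^m$ of side $\delta$ but not the point. Then the method makes the procedure stop after a number of calls polynomial in $m$ and $\log(1/\delta)$, on points of polynomial length and with polynomial overhead.

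Our procedure treats a point $\widehat q$ as follows. If $\widehat q\notin[\delta,2]^m$, it returns a violated coordinate bound. Otherwise it computes the set $\Pi$ of Theorem \ref{thm:main} for $\widehat\M:=\M^{\widehat q}$ and queries all $\sigma\in\Pi$. For each of them it sorts the $N$ quotients $\nu_\sigma(s)/\widehat\mu_\sigma(s)$.

Suppose that for some $\sigma$ two consecutive quotients differ by a factor greater than $1+3\eps$. Let $U$ be the set of states above this gap. The procedure returns the halfspace
\begin{equation}\label{eq:cut}
 \sum_{s\in U,\,t\notin U}\nu_\sigma(s)\,q_{\sigma(s)}(s,t)\ \le\ (1+3\eps)\sum_{s\notin U,\,t\in U}\nu_\sigma(s)\,q_{\sigma(s)}(s,t).
\end{equation}
For any $q\in(0,2]^m$, the two sums become equal and positive when $\nu_\sigma$ is replaced by $\mu^q_\sigma$. By the choice of $U$, the point $\widehat q$ therefore violates \eqref{eq:cut}. For $q\in B$ we have $\rho(\nu_\sigma,\mu^q_\sigma)\le2\eps$ by \eqref{eq:box}. As $e^{2\eps}\le1+3\eps$, all of $B$ satisfies \eqref{eq:cut}.

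If there is no such gap, the procedure stops and outputs $\widehat\M$. In this case
\[ \rho(\widehat\mu_\sigma,\mu_\sigma)\le3(N-1)\eps+\eps\le3N\eps\le\eps_0\qquad\text{for all }\sigma\in\Pi. \]
Theorem \ref{thm:main}, applied to $\widehat\M$ with $\M$ in the role of $\M'$, gives the claimed bound.
\end{proof}

Two quantitative questions remain open. The largest admissible $\eps$ for test sets of polynomial size is only located between the orders $1/(nk^3)$ and $\sqrt{\log(N+n)/k}$. Also, the algorithm of Theorem \ref{thm:learn} makes polynomially many queries, and we do not know whether $O(nN)$ would suffice.

\begin{thebibliography}{99}
\bibitem{AK} B.~Awerbuch and R.~Kleinberg, Online linear optimization and adaptive routing, \emph{J. Comput. System Sci.} 74 (2008), 97--114.
\bibitem{BS} R.~Bebon and T.~Speck, Mutual linearity is a generic property of steady-state Markov networks, arXiv:2602.20321 (2026).
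\bibitem{DHLP} S.~Dal Cengio, P.~E.~Harunari, V.~Lecomte and M.~Polettini, Mutual multilinearity of nonequilibrium network currents, arXiv:2502.04298 (2025).
\bibitem{FW} M.~I.~Freidlin and A.~D.~Wentzell, \emph{Random Perturbations of Dynamical Systems}, Springer, 1984.
\bibitem{GH} R.~E.~Gomory and T.~C.~Hu, Multi-terminal network flows, \emph{J. Soc. Indust. Appl. Math.} 9 (1961), 551--570.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.
\bibitem{HDLP} P.~E.~Harunari, S.~Dal Cengio, V.~Lecomte and M.~Polettini, Mutual linearity of nonequilibrium network currents, arXiv:2402.13193 (2024).
\bibitem{KT} S.~Kiefer and Q.~Tang, Comparing labelled Markov decision processes, arXiv:2009.11643 (2020).
\bibitem{OC} C.~A.~O'Cinneide, Entrywise perturbation theory and error analysis for Markov chains, \emph{Numer. Math.} 65 (1993), 109--120.
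\bibitem{Or06} R.~Ortner, A short note on stationary distributions of unichain Markov decision processes, arXiv:math/0604452 (2006).
\bibitem{Or07} R.~Ortner, Linear dependence of stationary distributions in ergodic Markov decision processes, \emph{Oper. Res. Lett.} 35 (2007), 619--626.
\bibitem{SV} E.~Solan and N.~Vieille, Perturbed Markov chains, \emph{J. Appl. Probab.} 40 (2003), 107--122.
\bibitem{TVW} E.~Thiede, B.~Van Koten and J.~Weare, Sharp entrywise perturbation bounds for Markov chains, arXiv:1410.1431 (2014).
\end{thebibliography}

\end{document}
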